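# On What Natural Gradient Learning Reveals About Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

On a cylindrical model, natural gradient learning moves the visible distribution in a way that does not depend on the hidden units. We ask how much learning reveals about these units when the model is not cylindrical. For layered Bayesian networks with unrestricted conditional probability tables, it reveals everything. Suppose that each layer below the top has at least two units, and that different states of a layer induce different distributions on the next one. If the network is trained on one example at a time, for random durations, then almost surely its sequence of training losses determines its depth, its widths and all its conditional probabilities, up to relabeling. Two visible bits suffice, whatever the size of the hidden part. The same method shows that the order and duration of the examples can steer such a network to any other one with the same architecture.

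**Keywords:** natural gradient, cylindrical model, Bayesian network, identifiability, information geometry

## 1. Introduction

A generative model with hidden units usually has many ways to represent one distribution on its visible units. Identifiability theory gives conditions under which the representation is nevertheless unique. It covers latent class models (Allman et al., 2009) and, more recently, networks with several discrete hidden layers (Gu and Dunson, 2023; Lee and Gu, 2025). Such results require the hidden part to be small compared with the visible part. A distribution on two bits, for example, is described by three numbers and cannot determine a large network behind them.

One can, however, also watch the network learn. Ay (2020) studied the natural gradient method (Amari, 1998) for the Fisher-Rao metric of the joint distribution of visible and hidden units. He introduced *cylindrical* models, on which this method induces the natural gradient flow of the visible model. Ay, van Oostrum and Datar (2025) extended the invariance to the evidence lower bound with an arbitrary recognition distribution. Two points of a cylindrical model that have the same visible distribution therefore have the same learning curves. For a non-cylindrical network with three nodes, these authors found numerically that the visible trajectory deviates from the visible natural gradient flow.

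This article asks how much information the deviation contains. We consider layered networks of the kind used in the Helmholtz machine (Dayan et al., 1995), with unrestricted conditional probability tables, and show that the losses recorded in one training run determine the whole network. The competing networks may have any depth and any widths. Apart from requiring two units in each layer below the top, we assume only that no two states of a layer have the same effect on the next layer. Two obstacles have to be overcome.

1. A target distribution has few degrees of freedom, and it acts on all layers at once. We have to separate the response of the upper layers from that of the last one.
2. The architecture is unknown. Recovering the joint states of a hidden layer does not tell us how they decompose into states of individual units.

We address the first obstacle by driving the visible layer towards a deterministic state. In that limit, suitable Lie brackets of gradients act as if the last hidden layer were visible. We address the second by reading the Hamming distances between states from the decay rates of their probabilities.

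The closest earlier work concerns other learning systems. Ger and Barak (2026) show that learning can separate functionally equivalent low-rank recurrent networks, and Wang (2026) develops a framework for comparing learning states by their future responses. Yang (2026) gives conditions under which the loss curve of an explicitly solvable quadratic network determines its initial matrix up to signs. To our knowledge, the recovery of a deep hidden architecture and its parameters from a learning curve is new.

Several of our tools are known. We use the observation space of Hermann and Krener (1977), and a dimension argument for generic experiments in the manner of Sussmann (1979) and Sontag (2002). Moving many points at once by means of polynomial interpolation follows Cuchiero et al. (2020). Marcotte et al. (2023, 2024) use Lie brackets of gradients to count conservation laws. An induction on depth through a layer with small weights appears, for conservation laws of feedforward networks, in *Beyond Homogeneity* (arXiv:2612.50600).

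Section 2 formulates the problem, and Section 3 computes the natural gradient. Section 4 studies the visible layer near a deterministic state. Section 5 contains the main results, Theorems 6 and 7. Section 6 shows that the hidden units can also be steered.

## 2. Layered Networks and Their Learning Curves

An *architecture* consists of disjoint non-empty finite sets of units $N_0,\dots,N_L$, with $L\ge0$. Each unit has a finite state set with at least two elements, and $\mathsf X_l$ denotes the set of joint states of the layer $N_l$. The layer $V=N_L$ is visible and the others are hidden. We always assume

$$|N_l|\ge2\qquad\text{for } l\ge1. \tag{1}$$

The associated model $\mathcal M$ consists of all strictly positive distributions of the form

$$p(x_0,\dots,x_L)=\prod_{l=0}^L K_l(x_l\mid x_{l-1}),\qquad K_l(x_l\mid h)=\prod_{s\in N_l}p(x_s\mid h),$$

where $\mathsf X_{-1}$ is a singleton. The product distributions $K_l(\cdot\mid h)$, $h\in\mathsf X_{l-1}$, are the *rows* of layer $l$. They can be chosen independently, and they parametrize $\mathcal M$ bijectively. We write $\pi_V(p)$ for the visible marginal and $p(v)$ for its value at $v\in\mathsf X_L$.

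A *network over* a finite set $\mathsf X$ consists of an architecture, a point $p\in\mathcal M$, and an identification of $\mathsf X_L$ with $\mathsf X$. Two networks over $\mathsf X$ need not decompose $\mathsf X$ into units in the same way.

**Definition 1.** A network is *regular* if the rows of each layer are pairwise distinct. Two networks over $\mathsf X$ are *isomorphic* if they have the same depth and one is obtained from the other by relabeling the units within each layer and the states of each unit, in a way that induces the identity on $\mathsf X$.

The regular points form an open dense subset $\Omega$ of $\mathcal M$.

Given a target distribution $\tau$ on $\mathsf X$, learning follows the vector field

$$Y_\tau=-\operatorname{grad}^{\mathcal M}D\big(\tau\,\|\,\pi_V(\cdot)\big), \tag{2}$$

where $D$ is the Kullback-Leibler divergence and the gradient refers to the Fisher-Rao metric on $\mathcal M$. This is also the natural gradient of the evidence lower bound when the recognition distribution is the exact posterior. Its projected integral curves are those denoted by $\sigma_1$ in Ay et al. (2025).

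We fix *tasks* $\tau_1,\dots,\tau_d$, that is, probability distributions that form a basis of $\mathbb R^{\mathsf X}$. The Dirac measures, which correspond to single training examples, are one choice. The tasks may also lie arbitrarily close to one given distribution. A *schedule* is a sequence $j_1,j_2,\dots$ in which each of $1,\dots,d$ occurs infinitely often. Given durations $t_1,t_2,\dots>0$, let $p_0=p$, and let $p_n$ be obtained from $p_{n-1}$ by following $Y_{\tau_{j_n}}$ for time $t_n$. The *learning curve* is the sequence of numbers

$$\lambda_n=D\big(\tau_{j_n}\,\|\,\pi_V(p_{n-1})\big),\qquad n\ge1. \tag{3}$$

Relabelings preserve the Fisher-Rao metric, so isomorphic networks have the same learning curve. Our aim is to prove the converse.

## 3. Information-Geometric Preliminaries

The Fisher-Rao inner product of two tangent vectors at $p$ is $\sum_x A(x)B(x)/p(x)$, the $L^2(p)$ inner product of their *scores* $A/p$ and $B/p$. A tangent vector is *horizontal* if its score depends only on the visible state, and *vertical* if its visible marginal is zero. A model is *cylindrical* if each of its tangent spaces is spanned by horizontal and vertical vectors (Ay, 2020). Appendix A contrasts a cylindrical model with a network that satisfies (1).

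It is convenient to work with linear objective functions. For $g:\mathsf X\to\mathbb R$, set

$$\ell_g(p)=\sum_v g(v)p(v),\qquad X_g=\operatorname{grad}^{\mathcal M}\ell_g.$$

We write $X_v$ when $g$ is the indicator function of $v$. By the chain rule,

$$Y_\tau=\sum_v\frac{\tau(v)}{p(v)}X_v. \tag{4}$$

**Lemma 2.** *Define $g_L=g$ and $g_{l-1}(h)=\sum_xK_l(x\mid h)g_l(x)$. Along $X_g$, each row $\theta=\prod_{s\in N_l}\theta_s$ of layer $l$ satisfies*

$$\frac{d}{dt}\ln\frac{\theta_s(a)}{\theta_s(b)}=\mathbb E_\theta[g_l\mid x_s=a]-\mathbb E_\theta[g_l\mid x_s=b]. \tag{5}$$

**Proof.** Varying the table of a unit $s\in N_l$ produces exactly the scores $f(x_s,x_{l-1})$ with $\mathbb E_p[f\mid x_{l-1}]=0$, where $f$ is the derivative of $\ln p(x_s\mid x_{l-1})$. These spaces span the tangent space, and they are mutually orthogonal (Ay et al., 2025, Section 6). The gradient of $\ell_g$ in the full simplex has score $g-\mathbb E_pg$. Its projection onto the space belonging to $s$ is

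$$\mathbb E_p[g\mid x_s,x_{l-1}]-\mathbb E_p[g\mid x_{l-1}].$$

The layers form a Markov chain, so for $x_{l-1}=h$ the first term equals $\mathbb E_\theta[g_l\mid x_s]$ with $\theta=K_l(\cdot\mid h)$. Taking the difference between $x_s=a$ and $x_s=b$ gives (5). ∎

We record three consequences.

First, the fields $X_g$ are polynomial in the table entries. If $g$ is allowed to depend continuously on time and remains bounded, then all log-odds move with bounded speed. Solutions therefore do not leave $\mathcal M$ in finite time. This also applies to $Y_\tau$ in forward time: the loss does not increase, so the coefficients $\tau(v)/p(v)$ in (4) remain bounded.

Second, along a given solution, all rows of one layer satisfy the same differential equation. Distinct rows remain distinct, so all these flows preserve regularity.

Third, let $\mathcal M^-$ be the model obtained by deleting the last layer. Its visible state set is $I=\mathsf X_{L-1}$. For $h\in I$, let $w_h$ be the probability of $h$, as a function on $\mathcal M^-$, and put $Z_h=\operatorname{grad}^{\mathcal M^-}w_h$. Along $X_g$, the upper layers then follow $\sum_hg_{L-1}(h)Z_h$. For $L=0$, we take $\mathcal M^-$ to be a point, with $w_h=1$ and $Z_h=0$.

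## 4. The Visible Layer Near a Deterministic State

In this section we assume $|V|\ge2$. Choose a reference state $0$ for each visible unit. Let $J$ be the set of pairs $\alpha=(s,a)$ with $s\in V$ and $a\ne0$, and call two such indices *separated* if they belong to different units. We describe a row $\theta$ of the last layer by its odds

$$y_\alpha=\theta_s(a)/\theta_s(0),\qquad y\in(0,\infty)^J.$$

A point of $\mathcal M$ consists of rows $(y_h)_{h\in I}$ and a point $u\in\mathcal M^-$, and we have

$$X_g=\sum_{h\in I}\xi_g(y_h)+\sum_{h\in I}f_g(y_h)Z_h. \tag{6}$$

Here $\xi_g$ is the vector field on $(0,\infty)^J$ given by (5), $\xi_g(y_h)$ is its copy acting on row $h$, and $f_g(y)$ is the expectation of $g$ under the row $y$. Formula (6) still makes sense if we replace $\mathcal M^-$ by any manifold $\mathcal U$ with smooth vector fields $Z_h$. We call such a system a *cascade*.

Let $1_\alpha$ be the indicator function of $\{v_s=a\}$, and let $D_\alpha=y_\alpha\,\partial/\partial y_\alpha$. We rescale the odds by $y=\varepsilon z$, so that $D_\alpha=z_\alpha\,\partial/\partial z_\alpha$. The probability $\theta_s(a)$ becomes $\varepsilon\mu^\varepsilon_\alpha(z)$, where

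$$\mu_\alpha^\varepsilon(z)=\frac{z_\alpha}{1+\varepsilon\sum_{b\neq0}z_{(s,b)}}.$$

For separated $\alpha$ and $\beta$, equations (5) and (6) give

$$
\begin{aligned}
A^\varepsilon_\alpha&:=X_{1_\alpha}=\sum_hD_\alpha(z_h)+\varepsilon\sum_h\mu^\varepsilon_\alpha(z_h)Z_h,\\
B^\varepsilon_{\alpha\beta}&:=\varepsilon^{-1}X_{1_\alpha1_\beta}=\sum_h\big(\mu^\varepsilon_\beta D_\alpha+\mu^\varepsilon_\alpha D_\beta\big)(z_h)+\varepsilon\sum_h\big(\mu^\varepsilon_\alpha\mu^\varepsilon_\beta\big)(z_h)Z_h.
\end{aligned}\tag{7}
$$

The right-hand sides extend smoothly to $\varepsilon=0$. We encode the leading coefficients of their two parts in the differential operators

$$D_\alpha+z_\alpha,\qquad z_\beta D_\alpha+z_\alpha D_\beta+z_\alpha z_\beta, \tag{8}$$

where functions act by multiplication. Let $\mathfrak a$ be the Lie algebra that they generate. Its elements have the form $\xi+\varphi$, with a vector field $\xi$ and a function $\varphi$. Let $\mathfrak m\subset\mathbb R[z]$ be the ideal generated by the products $z_\alpha z_\beta$ with separated indices.

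**Lemma 3.**

*(a) Suppose a linear space of polynomials contains the generators of $\mathfrak m$ and is invariant under the vector field parts of the operators (8). Then it contains $\mathfrak m$.*

*(b) For pairwise distinct points $z_h\in(0,\infty)^J$, $h\in I$, the evaluation map*

$$\mathfrak a\to(\mathbb R^J\times\mathbb R)^I,\qquad \xi+\varphi\mapsto\big(\xi(z_h),\varphi(z_h)\big)_{h\in I},$$

*is surjective.*

The proof is a computation with monomials and is given in Appendix B. The next lemma uses it to reach the upper layers while holding the last layer fixed. *Smooth convergence* will mean locally uniform convergence with all derivatives.

**Lemma 4.** *Consider a cascade, and let $\mathfrak g$ be the real Lie algebra generated by its fields $X_g$. Fix pairwise distinct rows $z=(z_h)_{h\in I}$. For all sufficiently small $\varepsilon>0$ the following hold.*

*(a) The row components of the elements of $\mathfrak g$ at $y=\varepsilon z$ span $(\mathbb R^J)^I$.*

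*(b) For each $h\in I$, some element of $\mathfrak g$ is tangent to $\{\varepsilon z\}\times\mathcal U$ and restricts there to a vector field $W_h^\varepsilon$ on $\mathcal U$, such that $W^\varepsilon_h\to Z_h$ smoothly as $\varepsilon\to0$.*

**Proof.** Every iterated bracket of the fields (7) has the form

$$\sum_h\xi^\varepsilon(z_h)+\varepsilon\sum_h\varphi^\varepsilon(z_h)Z_h+\varepsilon^2\sum_kc_k^\varepsilon(z)R_k. \tag{9}$$

Here the $R_k$ are finitely many iterated brackets of the $Z_h$. All coefficients are independent of $u$ and smooth up to $\varepsilon=0$, and $\xi^0+\varphi^0$ is the corresponding bracket of the operators (8). This follows by induction. Indeed, the bracket of two fields of the form (9), with data $(\xi,\varphi)$ and $(\eta,\psi)$, again has this form, with data $([\xi,\eta],\,\xi\psi-\eta\varphi)$. The commutator of $\xi+\varphi$ and $\eta+\psi$ is given by the same formula.

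By Lemma 3(b), we can choose iterated brackets whose vectors $(\xi^0(z_h),\varphi^0(z_h))_h$ form a basis of $(\mathbb R^J\times\mathbb R)^I$. The corresponding vectors for small $\varepsilon$ still form a basis, which proves (a).

For each $h$, there is consequently a linear combination of these brackets, with real coefficients that stay bounded as $\varepsilon\to0$, for which $\xi^\varepsilon(z_k)=0$ and $\varphi^\varepsilon(z_k)=\delta_{hk}$ for all $k\in I$. This combination is tangent to $\{\varepsilon z\}\times\mathcal U$. After division by $\varepsilon$, its restriction is $Z_h+\sum_kO(\varepsilon)R_k$. This proves (b). ∎

Finally, the region of small $\varepsilon$ can be reached from any regular point $(z,u)\in\mathcal M$. Follow $X_g$ with $g=-\sum_\alpha1_\alpha$ for time $t=-\ln\varepsilon$. By (7), the resulting point is $(\varepsilon z,u(\varepsilon))$, where

$$\frac{du}{d\varepsilon}=\sum_h\sum_\alpha\mu^\varepsilon_\alpha(z_h)\,Z_h(u),\qquad u(1)=u. \tag{10}$$

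The coefficients in (10) are continuous on $[0,1]$. By the consequences of Lemma 2, applied to $\mathcal M^-$, the solution extends to $\varepsilon=0$, and $u(0)$ is a regular point of $\mathcal M^-$. Thus the upper layers stay in the interior of their model while the visible layer becomes deterministic.

## 5. Recovering the Network from Its Learning Curve

Consider two architectures over $\mathsf X$, with models $\mathcal M$ and $\mathcal M'$. We now let $X_g$ and $Y_\tau$ act on $\mathcal M\times\mathcal M'$, on both factors simultaneously. Put

$$\Delta_g(p,p')=\ell_g(p)-\ell_g(p'),\qquad \Delta_v(p,p')=p(v)-p'(v).$$

**Definition 5.** The *observation space* $\mathcal O$ is the smallest real linear space of functions on $\mathcal M\times\mathcal M'$ that contains all $\Delta_g$ and is invariant under differentiation along all $X_g$. A pair $(p,p')$ is *indistinguishable* if every function in $\mathcal O$ vanishes at it.

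The space $\mathcal O$ is also invariant under the Lie algebra generated by the $X_g$. Moreover, the flow of each $X_g$ preserves indistinguishability. Along an integral curve that starts at an indistinguishable pair, a function in $\mathcal O$ is analytic in time and all its derivatives vanish at time zero.

**Theorem 6.** *Two regular networks over $\mathsf X$ that form an indistinguishable pair are isomorphic.*

**Proof.** We use induction on the depth $L$ of the first network, with the second network arbitrary. Steps 1 and 2 include the case $L=0$.

*Step 1: the visible units.* Fix $o\in\mathsf X$ and follow $X_o$. By (5), every row $\theta$ of the last layer satisfies

$$\frac d{dt}\ln\frac{\theta_s(a)}{\theta_s(o_s)}=-\prod_{r\in V\setminus\{s\}}\theta_r(o_r),\qquad a\ne o_s.$$

All these odds decrease, so each $\theta_r(o_r)$ increases. The odds therefore decay exponentially, and the right-hand side is $-1+O(e^{-ct})$ for some $c>0$. Hence each of the odds, multiplied by $e^t$, has a finite positive limit. Since $p_t(v)$ is a convex combination of the finitely many numbers $\theta(v)$, we obtain

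$$\lim_{t\to\infty}-\frac1t\ln p_t(v)=\big|\{s\in V:v_s\ne o_s\}\big|.$$

The left-hand side is the same for both networks. They therefore induce the same Hamming metric on $\mathsf X$.

This metric determines the decomposition into units. Among the neighbors of a fixed state $o$, being at distance at most one is an equivalence relation, whose classes correspond to the units. The members of the class of $s$ correspond to the states $a\ne o_s$. Finally, $v_s=a$ holds exactly when the corresponding neighbor is closer to $v$ than $o$ is.

After relabeling, the networks thus have the same visible units with the same states. If $|V|=1$, then both have depth zero by (1), and they coincide because all $\Delta_v$ vanish. From now on, assume $|V|\ge2$.

*Step 2: the rows of the last layer.* Write the two points as $((z_h)_{h\in I},u)$ and $((z'_h)_{h\in I'},u')$. The flow leading to (10) produces indistinguishable pairs

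$$s_\varepsilon=\big(\varepsilon z,u(\varepsilon);\ \varepsilon z',u'(\varepsilon)\big),\qquad 0<\varepsilon\le1.$$

Rescale the odds in both factors. In these coordinates, the function $\varepsilon^{-2}\Delta_{1_\alpha1_\beta}$, with separated $\alpha$ and $\beta$, extends smoothly to $\varepsilon=0$. Its value there is

$$F^0_\varphi=\sum_{h\in I}w_h\,\varphi(z_h)-\sum_{h\in I'}w'_h\,\varphi(z'_h), \tag{11}$$

with $\varphi=z_\alpha z_\beta$. Applying one of the fields (7) to such a family of functions gives another family that lies in $\mathcal O$ for $\varepsilon>0$ and is smooth up to $\varepsilon=0$. At $\varepsilon=0$, these fields do not move the upper layers, and they act on $\varphi$ through the vector field parts of (8). By Lemma 3(a), there is such a family $F^\varepsilon_\varphi\in\mathcal O$, with limit (11), for every $\varphi\in\mathfrak m$.

Evaluating at $s_\varepsilon$ and letting $\varepsilon\to0$ gives

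$$\sum_{h\in I}w_h(u(0))\,\varphi(z_h)=\sum_{h\in I'}w'_h(u'(0))\,\varphi(z'_h),\qquad\varphi\in\mathfrak m.$$

The polynomials in $\mathfrak m$ take arbitrary values on any finite subset of $(0,\infty)^J$, and all the weights are positive. The two sets of rows are therefore equal. By regularity, this identifies $I$ with $I'$ in such a way that $z_h=z'_h$ for all $h$. If $I$ is a singleton, both networks have depth zero and we are done. Otherwise both have positive depth.

*Step 3: the upper layers.* We regard $\mathcal M^-$ and $\mathcal M'^-$ as models over the common set $I$. All fields $X_g$ are tangent to the submanifold of $\mathcal M\times\mathcal M'$ defined by $y_h=y'_h$, $h\in I$. On it, they form a cascade with $\mathcal U=\mathcal M^-\times\mathcal M'^-$, where each $Z_h$ acts on both factors. Let $W^\varepsilon_h$ be the fields provided by Lemma 4. They are restrictions of elements of the Lie algebra generated by the $X_g$ on $\mathcal M\times\mathcal M'$.

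Fix $h\in I$ and choose $\varphi\in\mathfrak m$ with $\varphi(z_k)=\delta_{hk}$. Let $F^\varepsilon$ be the restriction of $F^\varepsilon_\varphi$ to $\{\varepsilon z\}\times\mathcal U$. By (11), $F^\varepsilon\to w_h-w'_h$ smoothly. For any $h_1,\dots,h_r\in I$, with $r\ge0$, the function

$$W^\varepsilon_{h_1}\cdots W^\varepsilon_{h_r}F^\varepsilon$$

is the restriction of an element of $\mathcal O$. It therefore vanishes at $(u(\varepsilon),u'(\varepsilon))$. Passing to the limit, we get

$$\big(Z_{h_1}\cdots Z_{h_r}(w_h-w'_h)\big)\big(u(0),u'(0)\big)=0.$$

This says that the regular networks $u(0)$ and $u'(0)$ over $I$ are indistinguishable. By the induction hypothesis, some relabeling carries one to the other. This relabeling also carries equation (10) for $u(\varepsilon)$ to the equation for $u'(\varepsilon)$, because $z=z'$. By uniqueness of solutions, it carries $u=u(1)$ to $u'=u'(1)$. The last layers already agree, so the two networks are isomorphic. ∎

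Theorem 6 uses the derivatives of the whole visible distribution under all sequences of objectives. We now show that the scalar losses of a single run contain the same information.

**Theorem 7.** *Fix a set $\mathsf X$, tasks and a schedule. Let the durations $t_1,t_2,\dots$ be independent positive random variables with densities. With probability one, the following holds simultaneously for all pairs of regular networks over $\mathsf X$, of any depths and widths: if their learning curves (3) coincide, then they are isomorphic.*

*Moreover, for any two architectures there is a non-random $n_0$ such that the equality of $\lambda_1,\dots,\lambda_{n_0}$ suffices.*

**Proof.** Up to relabeling there are countably many architectures over $\mathsf X$, so we may fix two of them. Let $\mathcal A\subseteq\Omega\times\Omega'$ be the set of non-isomorphic regular pairs. It is open, since there are only finitely many relabelings. Write $Y_j=Y_{\tau_j}$. The forward flow maps of these fields are analytic diffeomorphisms onto their images. They preserve regularity and commute with relabelings, so they map $\mathcal A$ into itself.

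*Step 1: words of bounded length.* Let $R$ be the real algebra generated by the table entries of both networks and the functions $1/p(v)$ and $1/p'(v)$. Let $\mathcal I$ be its ideal generated by all functions

$$Y_{i_1}\cdots Y_{i_r}\Delta_v,\qquad r\ge0. \tag{12}$$

This ideal is invariant under the $Y_j$. As the tasks form a basis, it is also invariant under $Y_{\delta_v}$ for every Dirac measure $\delta_v$. By (4),

$$X_v=p(v)\,Y_{\delta_v}-\Delta_v\,Y'_{\delta_v},$$

where $Y'_{\delta_v}$ acts on the second factor only. Hence $\mathcal I$ is invariant under all $X_v$, and $\mathcal O\subseteq\mathcal I$.

Since $R$ is Noetherian, $\mathcal I$ is generated by the functions (12) with $r\le r_0$, for some $r_0$. By Theorem 6, at every point of $\mathcal A$ one of these functions is non-zero.

*Step 2: one block of the schedule.* Divide the schedule into consecutive finite blocks, each of which contains every word of length $r_0+1$ as a subsequence. Suppose that a block starts at a pair $s\in\mathcal A$, and choose a function (12) with $r\le r_0$ that is non-zero at $s$. Its value is the mixed derivative, at zero durations, of $\Delta_v$ after training on the tasks $i_1,\dots,i_r$ in this order. For some durations of these tasks, the two visible distributions are therefore different. Because the tasks form a basis, some task $i$ then has different losses for the two networks.

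The word $i_1,\dots,i_r,i$ is a subsequence of the block. Setting all other durations equal to zero shows that one of the differences $\lambda_n-\lambda'_n$ in the block is not identically zero as a function of the durations. This function is analytic. For the given $s$, it is thus non-zero for almost all durations.

*Step 3: reduction of dimension.* Say that a pair *survives* a block if the two networks have equal losses throughout it. We claim the following. If a countable union of connected analytic submanifolds of $\mathcal A$ of dimension at most $k$ is given at the start of a block, then for almost all durations none of its points survives $k+1$ consecutive blocks.

Choose one point in each submanifold and apply Step 2. For almost all durations of the first block, the survivors in each submanifold lie in the zero set of a non-zero analytic function. In dimension zero, this set is empty. In positive dimension, it is covered by countably many connected analytic hypersurfaces. Indeed, in a local chart, each zero is a regular zero of the function or of one of its iterated partial derivatives.

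The flow of the block maps these hypersurfaces to analytic submanifolds of $\mathcal A$ of dimension at most $k-1$. The claim follows by induction on $k$ and Fubini's theorem. The exceptional sets of durations are measurable, being projections of $\sigma$-compact sets.

We apply the claim to $\mathcal A$ itself, with $k=\dim\mathcal M+\dim\mathcal M'$, and take $n_0$ to be the end of block $k+1$. ∎

Theorem 7 imposes no relation between the sizes of the layers. With two binary visible units, one can present the four examples $00,01,10,11$ cyclically. The resulting losses distinguish all non-isomorphic regular networks, however deep and wide. We close this section with two remarks on the scope of the result and on open questions.

**Remark 8.** Neither hypothesis can simply be dropped. If all layers consist of one unit, the model is cylindrical and learning reveals nothing about the hidden units (Appendix A). Without regularity, a state of a single top unit can be split into two states with equal rows, and by (5) this changes no learning curve. Architectures that have both wide layers and single-unit layers below the top remain to be classified.

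**Remark 9.** Theorem 7 concerns exact losses in continuous time. It provides neither an efficient reconstruction algorithm nor a bound on the precision required. The proof also uses a changing target and unrestricted tables. We do not know whether one fixed generic target suffices, or whether the theorem holds for sigmoid belief networks.

## 6. Steering the Hidden Units

On a cylindrical model, the gradient (2) is horizontal, because orthogonal projection onto the model preserves horizontal vectors (Ay et al., 2025, Section 3). The posterior distribution of the hidden units is then conserved under every target. Lemma 4 shows that layered networks behave in the opposite way.

We use two standard facts. First, for a Lie algebra of analytic vector fields, the dimension of the space of its values at a point is constant along the flow of each of its members (Nagano, 1966). Second, suppose that smooth vector fields on a connected manifold generate a Lie algebra that spans every tangent space. Suppose also that the negative of each field is a combination of the fields with smooth non-negative coefficients. Then any point can be reached from any other by following finitely many of the fields forward in time (Agrachev and Sachkov, 2004, Chapter 8).

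**Theorem 10.** *Let $O\subseteq\Omega$ be connected and open, and suppose that $\pi_V(O)$ lies in the relative interior of the convex hull of the tasks. Then any point of $O$ can be reached from any other, without leaving $O$, by training on finitely many tasks for suitable durations. In particular, training on single examples connects any two regular points of $\mathcal M$, and every continuous function on $\mathcal M$ that is conserved under all targets is constant.*

**Proof.** We first show by induction on $L$ that the Lie algebra $\mathfrak g$ generated by the $X_g$ spans the tangent space at every regular point. For $L=0$, the fields $X_{1_\alpha}=D_\alpha$ already do so.

For $L\ge1$, consider a regular point $(z,u)$ and the curve $(\varepsilon z,u(\varepsilon))$ given by (10). By the induction hypothesis, finitely many iterated brackets of the $Z_h$ span $T_{u(0)}\mathcal M^-$. By Lemma 4(b), the same brackets of the $W_h^\varepsilon$ span $T_{u(\varepsilon)}\mathcal M^-$ for small $\varepsilon$. They are restrictions of elements of $\mathfrak g$. Together with Lemma 4(a), this shows that $\mathfrak g$ spans the tangent space at $(\varepsilon z,u(\varepsilon))$. By the first fact, it also does so at $(z,u)$.

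Since $X_v=p(v)Y_{\delta_v}$ and the tasks form a basis, the Lie algebra generated by the $Y_{\tau_j}$ also spans these tangent spaces. On $O$, write $\pi_V(p)=\sum_ja_j(p)\tau_j$, with smooth positive functions $a_j$. Then (4) gives

$$\sum_ja_jY_{\tau_j}=\sum_vX_v=\operatorname{grad}^{\mathcal M}1=0.$$

Thus each $-Y_{\tau_j}$ is a positive combination of the other fields, and the second fact applies.

For the Dirac measures as tasks, we may take $O=\Omega$. This set is connected: by (1), the coincidence of two rows defines a linear subspace of codimension at least two in the log-odds coordinates. The last statement follows because $\Omega$ is dense. ∎

## Appendix A. A Cylindrical and a Non-Cylindrical Example

### Example 1: The Markov Chain

Suppose that every layer has one unit, contrary to (1). Then $\mathcal M$ consists of all positive Markov chains. Changing the distribution of the last variable, while keeping the backward transitions, yields another Markov chain. The gradient curve in the full simplex,

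$$p_t(x_H,v)=\big(e^{-t}p(v)+(1-e^{-t})\tau(v)\big)\,p(x_H\mid v),$$

where $x_H$ denotes the hidden state, therefore stays in $\mathcal M$ and solves (2). The tangent spaces contain all horizontal vectors, so the model is cylindrical. Its learning curves depend only on the initial visible distribution and do not even reveal the depth.

### Example 2: The Three-Node Network

Take one binary hidden unit and two binary visible units. This is the model $\mathcal M^{(b)}$ of Ay et al. (2025). Let the hidden unit be uniform. Given its two states, let the visible units take the value $1$ with probabilities $(\frac12+a,\frac12+b)$ and $(\frac12-a,\frac12-b)$, respectively. The visible distribution depends only on $ab$, and $p(1,1)=\frac14+ab$.

For $g=v_1v_2$, the component of $g-\mathbb E_pg$ orthogonal to the model is

$$\big(v_1-\mathbb E_p[v_1\mid h]\big)\big(v_2-\mathbb E_p[v_2\mid h]\big),$$

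with squared norm $(\frac14-a^2)(\frac14-b^2)$. Training on the example $(1,1)$ thus gives

$$\frac{d}{dt}\Big|_{t=0}p_t(1,1)=\frac34-ab-\frac{(\frac14-a^2)(\frac14-b^2)}{\frac14+ab}.$$

The initial slope already reveals $a^2+b^2$, which the visible distribution does not determine.

## Appendix B. Proof of Lemma 3

(a) For separated $\gamma$ and $\delta$, we have $[D_\gamma,\,z_\gamma D_\delta+z_\delta D_\gamma]=z_\gamma D_\delta$. The given space is therefore invariant under $z_\gamma D_\delta$. On a monomial $z^m$, this field acts by

$$z_\gamma D_\delta\,z^m=m_\delta\,z_\gamma z^m. \tag{13}$$

Let $z^m$ be divisible by $z_\alpha z_\beta$, with separated $\alpha$ and $\beta$. Any index $\gamma$ is separated from at least one $\delta\in\{\alpha,\beta\}$, and $m_\delta\ge1$. By (13) and induction on the degree, the space contains all such monomials. They span $\mathfrak m$.

(b) Put $\psi=\sum_\gamma z_\gamma$. Conjugation with $e^\psi$ maps $\xi+\varphi$ to $\xi+\varphi-\xi\psi$. It preserves commutators and changes the evaluation map by an invertible linear transformation. It therefore suffices to treat the conjugated algebra $\tilde{\mathfrak a}$, whose generators are

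$$D_\alpha,\qquad C_{\alpha\beta}=z_\beta D_\alpha+z_\alpha D_\beta-z_\alpha z_\beta.$$

We have

$$[D_\alpha,C_{\alpha\beta}]=z_\alpha D_\beta-z_\alpha z_\beta,\qquad [D_\beta,[D_\alpha,C_{\alpha\beta}]]=-z_\alpha z_\beta.$$

Thus $\tilde{\mathfrak a}$ contains the multiplication operators $z_\alpha z_\beta$ and the vector fields $z_\alpha D_\beta$, for all separated indices. By (13), it contains multiplication by every element of $\mathfrak m$. These operators realize arbitrary function values at the points $z_h$, with zero vector part.

To obtain arbitrary vector parts, fix separated $\alpha$ and $\beta$, and put

$$H_F=(D_\beta F)D_\alpha-(D_\alpha F)D_\beta.$$

Then $H_{z_\alpha z_\beta}=[z_\alpha D_\beta,z_\beta D_\alpha]$ belongs to $\tilde{\mathfrak a}$. For a combination $E=\sum_\kappa c_\kappa D_\kappa$ with constant coefficients, we have

$$[z_\gamma D_\delta,\,z^mE]=z_\gamma z^m\,(m_\delta E-c_\gamma D_\delta).$$

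Take $E=m_\beta D_\alpha-m_\alpha D_\beta$, and choose $\delta\in\{\alpha,\beta\}$ separated from $\gamma$. In each of the cases $\gamma=\alpha$, $\gamma=\beta$ and $\gamma\notin\{\alpha,\beta\}$, the formula becomes

$$[z_\gamma D_\delta,\,H_{z^m}]=m_\delta\,H_{z_\gamma z^m}.$$

By induction on the degree, $H_F\in\tilde{\mathfrak a}$ for every $F\in z_\alpha z_\beta\,\mathbb R[z]$.

Since $z_\alpha z_\beta$ is positive, Hermite interpolation provides such an $F$ with any prescribed first derivatives at the distinct points $z_h$. The vectors $H_F(z_h)$ can therefore be prescribed independently in the span of $D_\alpha$ and $D_\beta$. There are at least two visible units, so every index belongs to a separated pair. These spans together give all directions. ∎
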